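\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{appli}[thm]{Application}
\newtheorem{asum}{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}_{\mathcal{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\tm}{\widetilde{\mu}(\mathrm{d}t,\mathrm{d}e)}
\newcommand{\eps}{\varepsilon}
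\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Maximum principle with measurable drift and delayed information]{An Equivalent Maximum Principle for Markov Regime-Switching Forward-Backward SDEs with Jumps, Measurable Drift and Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 60H10, 60H50, 49K45}
\keywords{forward-backward stochastic differential equations, regime switching, stochastic maximum principle, measurable coefficients, delayed information.}

\begin{abstract}
We prove an equivalent maximum principle for Markov regime-switching forward-backward equations with jumps and a convex control domain. The drift, the generator and the profit rate may contain bounded additive terms that are only measurable ($\theta=0$) or $\theta$-H\"older ($0<\theta<1$) in the state. These terms may depend smoothly on the control, but not on the backward components. The other coefficients are $C^1$. Near the irregular set, the forward coefficients are bounded, the diffusion is nondegenerate, and the diffusion and small-jump coefficients are nonrandom functions. If information reaches the controller with a delay $\delta(t)$ such that $\int_0^T\delta(t)^{-(1-\theta)/2}\dd t<\infty$, then every admissible control has a unique state and square-integrable adjoint processes, and the Hamiltonian gives the derivative of the performance functional. The integral condition is also necessary for these conclusions to hold for all such coefficients. A recursive utility problem illustrates the result.
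\end{abstract}

\maketitle

\section{Introduction}

In a regime-switching model the coefficients change with a finite-state Markov chain, and a backward equation allows the outcome to be valued by a recursive utility \cite{DE}. Maximum principles for such models were obtained in \cite{TW,ZES}, and for forward-backward jump diffusions under partial information in \cite{OS}. Menoukeu-Pamen \cite{MP} combined these features. Besides a sufficient condition under concavity, that paper proves an \emph{equivalent maximum principle}: a control is critical for the performance functional exactly when $E[\partial_uH(t)\,|\,\cE_t]=0$, where $H$ is the Hamiltonian and $\cE_t$ is the controller's information. The adjoint processes are given by a backward equation in \cite[Theorem 3.4]{MP} and by Malliavin derivatives in \cite[Theorem 4.2]{MP}. Both forms contain the state derivatives of the drift $b$, the generator $g$ and the profit rate $f$. Neither is available when, for instance, a payment is switched on by a threshold.

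Much later work concerns nonconvex control domains and needs at least two state derivatives; see \cite{Hu,MMT,ZS}. In the direction of less regularity, Lipschitz coefficients were treated in \cite{BDM,Mez}. The results closest to ours are the following two. Menoukeu-Pamen and Tangpi \cite{MPT} consider a scalar state with constant diffusion and drift $b_0(t,x)+b_1(t,x,u)$, where $b_0$ is bounded and measurable and $b_1$ is smooth. Kameh, Bogso, Menoukeu-Pamen and Shu \cite{KBMS} allow additive jumps of finite activity and an uncontrolled piecewise Lipschitz term in the drift. They leave multidimensional states and state-dependent diffusion open, and they also describe an earlier result in which the control multiplies a function of bounded variation. In \cite{KBMS,MPT} the profit rate is $C^1$, the noise is uncontrolled, there is no backward component, and unique solvability of the state equation is part of the definition of an admissible control. Dynamic programming covers measurable coefficients under full information \cite{Cr,dF}; with delayed information it leads instead to a master equation \cite{SZ}.

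This paper shows that \emph{delay in the information can replace smoothness in the state}. We add to $b$, $f$ and $g$ bounded functions of $(t,x,\text{regime},u)$ which are $C^1$ in $u$, but only measurable ($\theta=0$) or $\theta$-H\"older in $x$. Boundedness and ellipticity hypotheses are imposed only near the set that carries these functions. Theorem \ref{main} establishes the equivalent maximum principle, in any dimension, with controlled diffusion and jumps and general L\'evy measures, provided $\cE_t\subset\cF_{t-\delta(t)}$ and
\begin{equation}\label{delay}
\int_0^T\delta(t)^{-(1-\theta)/2}\dd t<\infty .
\end{equation}
Every constant positive delay, which is the example of partial information given in \cite{MP}, is allowed with $\theta=0$. Theorem \ref{sharp} shows that \eqref{delay} is exact: for every delay function violating it, Theorem \ref{main} fails for some coefficients and some control. No delay is needed if, near the irregular set, the control enters neither the irregular terms nor the diffusion and small jumps. Under our boundedness and growth hypotheses, this gives the necessary condition in the two situations left open in \cite{KBMS}. The noise coefficients and terminal functions remain $C^1$ throughout, and we do not study sufficient conditions for optimality.

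The proof cuts $[0,T]$ into countably many intervals, on each of which the control is known from the start. On such an interval a parabolic equation removes the irregular terms. This device is due to Zvonkin and Veretennikov \cite{Ver,Zv}; see also \cite{FGP,KR}, and \cite{XZ} for jumps. We combine it with estimates of Krylov type \cite{Kr80} and with the BMO inequalities of Emery and Fefferman (see \cite{DT}). Irregular random coefficients have also been handled under Malliavin differentiability \cite{Zh}, which we do not assume. The new point is that an interval $I$ contributes $O(|I|^{(1+\theta)/2})$ to the linearized equation, and that \eqref{delay} makes these contributions summable.

Section \ref{sec2} sets out the model. Section \ref{sec3} derives the maximum principle from two propositions and proves that \eqref{delay} is sharp. Section \ref{sec4} proves the two propositions, and Section \ref{sec5} contains applications.

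\section{Framework}\label{sec2}

We use the model of \cite{MP,ZES} with a multidimensional state. Let $B$ be a $d$-dimensional Brownian motion and $\alpha$ a Markov chain on a finite set $\mathbb S$, with $\alpha(0)$ deterministic. All jumps are recorded by one integer-valued random measure $\mu$ with mark space $\sE=\R_0\sqcup\mathbb S$, where $\R_0=\R\setminus\{0\}$. It has an atom at $(t,j)$, $j\in\mathbb S$, exactly when $\alpha$ jumps into $j$ at time $t$. Its compensator is $\nu_{\alpha(t-)}(\mathrm de)\dd t$, where $\nu_i$ is a L\'evy measure on $\R_0$ and gives the transition rates out of $i$ on $\mathbb S$. The compensated measure is $\widetilde\mu$. We put $i\oplus e=i$ for $e\in\R_0$ and $i\oplus e=e$ for $e\in\mathbb S$.

The filtration $(\cF_t)$ is the augmented one generated by $B$ and $\mu$. As usual in this model, $B$ is an $(\cF_t)$-Brownian motion and square-integrable martingales are represented by integrals against $B$ and $\widetilde\mu$. In integrands, c\`adl\`ag processes are evaluated at $t-$.

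Write $|\cdot|_t$ for the norm of $L^2(\nu_{\alpha(t-)})$. Let $\LL$ and $\LL_\nu$ be the spaces of predictable integrands with $E\int_0^T|Z|^2\dd t<\infty$ and $E\int_0^T|K|_t^2\dd t<\infty$; both norms are denoted by $\|\cdot\|$. Let $\cS$ be the space of adapted c\`adl\`ag processes with $\|\xi\|_{\cS}^2=E\sup_t|\xi(t)|^2<\infty$. Finally, $\cH$ consists of the processes $N=\int N^1\dd t+\int N^2\dd B+\iint N^3\,\tm$ with predictable integrands and $\|N\|_{\cH}^2=E|N|_*^2<\infty$, where
\[
|N|_*=\int_0^T|N^1|\dd t+\Big(\int_0^T\big(|N^2|^2+|N^3|_t^2\big)\dd t\Big)^{1/2}.
\]

Let $U$ be a nonempty convex Borel subset of a Euclidean space and $\cE_t\subset\cF_t$ a subfiltration. The set $\cA$ of admissible controls consists of \emph{all} $U$-valued $(\cE_t)$-predictable $u\in\LL$. The state $X$ is $\R^n$-valued, $Y$ is scalar, and
\begin{align}
\mathrm dX&=b(t,X,\alpha,u)\dd t+\sigma(t,X,\alpha,u)\dd B+\int_\sE\gamma(t,X,\alpha,u,e)\,\tm,\label{X}\\
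\mathrm dY&=-g(t,X,\alpha,Y,Z,K,u)\dd t+Z\dd B+\int_\sE K(t,e)\,\tm,\label{Y}
\end{align}
with $X(0)=x_0$ and $Y(T)=h(X(T),\alpha(T))$. The terms called $\eta$ and $V$ in \cite{MP} are the restrictions of $\gamma$ and $K$ to $e\in\mathbb S$. We wish to maximize
\[
J(u)=E\Big[\int_0^Tf(t,X,\alpha,Y,Z,K,u)\dd t+\varphi(X(T),\alpha(T))\Big]+\psi(Y(0)).
\]
The coefficients split as $b=b_0+b_1$, $f=f_0+f_1$, $g=g_0+g_1$. We call $F=(b_0,f_0,g_0)$ the \emph{irregular part}. Fix $L\ge1$ and a function $\kappa\geq0$ belonging to every $L^2(\nu_i)$.

\begin{asum}\label{A1}
The functions $b_1,\sigma,\gamma,f_1,g_1$ may be random and are predictable. They, and the deterministic functions $h,\varphi,\psi$, are $C^1$ in $(x,y,z,k,u)$, in the Fr\'echet sense for $k\in L^2(\nu_i)$. For $u\in U$, the first derivatives of $b_1,\sigma,g_1,h$ are bounded by $L$, those of $\gamma(\cdot,e)$ by $\kappa(e)$, and those of $f_1,\varphi,\psi$ by $L(1+|x|+|y|+|z|+\|k\|_{L^2(\nu_i)}+|u|)$. At some point $(0,0,0,0,u_0)$ with $u_0\in U$, we have $|\gamma|\le\kappa$ and the other functions are bounded by $L$.
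\end{asum}

\begin{asum}\label{A2}
There are $\theta\in[0,1)$, $\eps_0>0$ and a closed set $\Sigma\subset\R^n$ such that the following hold for $u\in U$, with $\Sigma_l=\{x:\dist(x,\Sigma)\le l\eps_0\}$.
\begin{enumerate}
\item $F=F(t,x,i,u)$ is a deterministic Borel function, vanishes for $x\notin\Sigma$, is $C^1$ in $u$, and
\[
|F|+|\partial_uF|\le L,\qquad |F(t,x,i,u)-F(t,x',i,u)|\le 2L|x-x'|^\theta .
\]
\item For $x\in\Sigma_6$ we have $|b_1|+|\sigma|\le L$, $|\gamma|\le\kappa$ and $\sigma\sigma^\top\ge L^{-1}\mathrm{Id}$.
\item There is a Borel set $\sE_0\subset\R_0$, with $\nu_i(\sE\setminus\sE_0)<\infty$ for all $i$, such that $\sigma$ and $\gamma1_{\sE_0}$ are nonrandom functions for $x\in\Sigma_6$.
\end{enumerate}
\end{asum}

For $\theta=0$ no continuity of $F$ in $x$ is required. Both $\Sigma=\R^n$ and $\Sigma=\emptyset$ are allowed, and for jumps of finite activity one may take $\sE_0=\emptyset$.

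A \emph{delay function} is a function $\delta$ on $[0,T]$ such that $0\le\delta(t)\le t$ and $\tau(t):=t-\delta(t)$ is nondecreasing. The integrand in \eqref{delay} is $+\infty$ where $\delta=0$.

\begin{asum}\label{A3}
At least one of the following holds.
\begin{enumerate}
\item[(a)] $\cE_t\subset\cF_{t-\delta(t)}$ for all $t$, where $\delta$ is a delay function satisfying \eqref{delay}.
\item[(b)] $F$, $\sigma$ and $\gamma1_{\sE_0}$ do not depend on $u$ for $x\in\Sigma_6$.
\end{enumerate}
\end{asum}

\section{Maximum principle for a regime-switching forward-backward system with irregular coefficients}\label{sec3}

The Hamiltonian is
\[
H(t,x,i,y,z,k,u,a,p,q,r)=f+ag+p\cdot b+q\cdot\sigma+\int_\sE r(e)\cdot\gamma(t,x,i,u,e)\,\nu_i(\mathrm de).
\]
Its derivatives in $y,z,k$ do not involve $F$. Given a solution of \eqref{X}--\eqref{Y}, the forward adjoint equation
\begin{equation}\label{A}
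\mathrm dA=\partial_yH\dd t+\partial_zH\dd B+\int_\sE\nabla_kH(e)\,\tm,\qquad A(0)=\psi'(Y(0)),
\end{equation}
therefore has a unique solution in $\cS$. The derivative $\partial_xH$ need not exist. Let $\rho$ be a smooth probability density supported in the unit ball. For $0<\eps\le\eps_0$ let $F^\eps$ be the convolution of $F$ in $x$ with $\eps^{-n}\rho(\cdot/\eps)$, and put $F^0=F$. Define $b^\eps,f^\eps,g^\eps,H^\eps$ by replacing $F$ with $F^\eps$. For $\eps>0$ the linear equation
\begin{equation}\label{p}
\begin{aligned}
\mathrm dp^\eps&=-\partial_xH^\eps(t,X,\alpha,Y,Z,K,u,A,p^\eps,q^\eps,r^\eps)\dd t+q^\eps\dd B+\int_\sE r^\eps\,\tm,\\
p^\eps(T)&=\partial_x\varphi(X(T),\alpha(T))+A(T)\,\partial_xh(X(T),\alpha(T))
\end{aligned}
\end{equation}
has a unique solution in $\cS\times\LL\times\LL_\nu$.

\subsection{An equivalent maximum principle}
For a process in $\LL$, we take the $(\cE_t)$-predictable version of $E[\,\cdot\,|\cE_t]$, that is, the orthogonal projection in $\LL$ onto the $(\cE_t)$-predictable processes.

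\begin{thm}[Equivalent maximum principle]\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold and let $u\in\cA$.
\begin{enumerate}
\item[(i)] The system \eqref{X}--\eqref{Y} has a unique solution in $\cS\times\cS\times\LL\times\LL_\nu$. The map $u\mapsto X$ is Lipschitz from $\cA\subset\LL$ to $\cS$.
\item[(ii)] As $\eps\downarrow0$, $(p^\eps,q^\eps,r^\eps)$ converges in $\cS\times\LL\times\LL_\nu$ to a limit $(p,q,r)$ that does not depend on $\rho$.
\item[(iii)] Put $\partial_uH[u](t)=\partial_uH(t,X,\alpha,Y,Z,K,u,A,p,q,r)$. The map $u\mapsto\partial_uH[u]$ is continuous from $\cA$ to $\LL$. For $u'\in\cA$ and $u_\ell=u+\ell(u'-u)$,
\begin{equation}\label{grad}
J(u')-J(u)=\int_0^1E\int_0^T\partial_uH[u_\ell]\cdot(u'-u)\dd t\dd\ell .
\end{equation}
\item[(iv)] The next two statements are equivalent, and both hold if $u$ is optimal.
\begin{enumerate}
\item[(1)] $\frac{\mathrm d}{\mathrm d\ell}J(u+\ell(u'-u))\big|_{\ell=0+}\le0$ for all $u'\in\cA$.
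\item[(2)] For a.e.\ $(t,\omega)$, $E\big[\partial_uH[u](t)\,\big|\,\cE_t\big]\cdot(v-u(t))\le0$ for all $v\in U$.
\end{enumerate}
If $U$ is open, they mean that all the derivatives in \textup{(1)} vanish and that $E[\partial_uH[u](t)\,|\,\cE_t]=0$ a.e.
\end{enumerate}
\end{thm}

\begin{rem}
For $F=0$ and $\Sigma=\emptyset$, Assumptions \ref{A2} and \ref{A3} are void. We then recover the equivalence of \cite[Theorem 3.4]{MP} under the usual $C^1$ hypotheses, with any subfiltration and no ellipticity. In general, (ii) and \eqref{p} show that
\[
\int_0^\cdot\big(\partial_xf_0^\eps+A\,\partial_xg_0^\eps+(\partial_xb_0^\eps)^\top p^\eps\big)\dd t
\]
converges in $\cS$ to a continuous process. Thus $(p,q,r)$ solves the usual adjoint equation with this process in place of the undefined term.
\end{rem}

The proof rests on two propositions, proved in Section \ref{sec4} under Assumptions \ref{A1}--\ref{A3}. A \emph{trajectory} for $u\in\cA$ is the solution $X$ of the Lipschitz equation obtained from \eqref{X} on replacing $b_0(t,X,\alpha,u)$ by a predictable process $\sd$ with $|\sd|\le3L$. It satisfies $\|X\|_\cS\le C(1+\|u\|)$. Every solution of \eqref{X} is a trajectory.

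\begin{prop}\label{P1}
Let $\eps_j\to0$, let $u_j\to u$ in $\cA$, and let $X_j$ be a trajectory for $u_j$. For $G=F$ and for $G=\partial_uF$,
\[
G^{\eps_j}(t,X_j,\alpha,u_j)-G(t,X_j,\alpha,u)\to0\quad\text{in }\LL.
\]
If also $X_j\to X$ in $\cS$, where $X$ is a trajectory for $u$, then $G^{\eps_j}(t,X_j,\alpha,u_j)\to G(t,X,\alpha,u)$ in $\LL$.
\end{prop}

Given $u$ and a trajectory $X$, evaluate all derivatives at $(t,X,\alpha,u)$. For $\xi\in\cS$ let $\cN\xi\in\cH$ have the integrands $(\partial_xb_1\xi,\partial_x\sigma\,\xi,\partial_x\gamma\,\xi)$. For $\eps>0$ and $\Psi\in\cH$ define $\cG_{\eps,u,X}\Psi=(\xi,R)$ by
\begin{equation}\label{lin}
\xi=\int_0^\cdot\partial_xb_0^\eps\,\xi\dd t+\cN\xi+\Psi,\qquad R=(R^b,R^f,R^g)=\int_0^\cdot\partial_xF^\eps\,\xi\dd t .
\end{equation}

\begin{prop}\label{P2}
The operators $\cG_{\eps,u,X}:\cH\to\cS$ are bounded uniformly in $\eps$, $u$ and $X$. There are bounded linear operators $\cG_{0,u,X}:\cH\to\cS$, independent of $\rho$, with the following property. Let $\eps_j\to0$ and $u_j\to u$ in $\cA$, and let $X_j,X$ be trajectories for $u_j,u$ with $\sd_j\to\sd$ in $\LL$. Then, for every bounded sequence $(\Psi_j)$ in $\cH$,
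\[
\sup_t\big|(\cG_{\eps_j,u_j,X_j}\Psi_j-\cG_{0,u,X}\Psi_j)(t)\big|\to0\quad\text{in probability.}
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
We use freely the standard $L^2$ existence and stability estimates for forward and backward equations with Lipschitz coefficients. If the coefficients are also $C^1$, these estimates and dominated convergence show that the solutions are continuously differentiable along segments of controls, and that the derivatives solve the linearized equations (compare \cite{Pen}).

\emph{Step 1: the state equation.} For $\eps>0$ and predictable $c$ with $|c|\le2L$, let $X^{\eps,u,c}$ solve \eqref{X} with drift $b^\eps+c$. It is a trajectory. Its derivative along the segment from $(u,c)$ to $(u',c')$ solves the first equation in \eqref{lin}, where $\Psi$ has the integrands
\begin{equation}\label{Psi}
\big(\partial_ub^\eps(u'-u)+c'-c,\ \partial_u\sigma(u'-u),\ \partial_u\gamma(u'-u)\big).
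\end{equation}
Proposition \ref{P2} gives, with $C$ independent of $\eps$,
\begin{equation}\label{Lip}
\|X^{\eps,u,c}-X^{\eps,u',c'}\|_\cS\le C\big(\|u-u'\|+\|c-c'\|\big).
\end{equation}
Now $X^{\eps',u,0}=X^{\eps,u,c}$ for $c=(b_0^{\eps'}-b_0^\eps)(t,X^{\eps',u,0},\alpha,u)$, and $\|c\|\to0$ as $\eps,\eps'\to0$ by Proposition \ref{P1}. Hence $X^{\eps,u,0}$ has a limit $X$ in $\cS$. This limit is a trajectory: take for $\sd$ a weak limit point of $b_0^\eps(t,X^{\eps,u,0},\alpha,u)$ in $\LL$. The second part of Proposition \ref{P1} gives $\sd=b_0(t,X,\alpha,u)$, so $X$ solves \eqref{X}.

Any solution $X'$ equals $X^{\eps,u,c}$ with $c=(b_0-b_0^\eps)(t,X',\alpha,u)$, and again $\|c\|\to0$. Thus $X'=X$ by \eqref{Lip}. The Lipschitz bound passes to the limit, and \eqref{Y} has a Lipschitz generator. This proves (i).

\emph{Step 2: the adjoint processes.} Let $0<\eps_j\to0$. We treat two situations together.
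\begin{enumerate}
\item[(I)] $u_j=u$, and $X_j,Y_j,Z_j,K_j,A_j$ are the processes of the original problem.
\item[(II)] $u_j\to u$ in $\cA$, and these processes solve \eqref{X}, \eqref{Y}, \eqref{A} with control $u_j$ and with $F^{\eps_j}$ in place of $F$.
\end{enumerate}
In both, $X_j\to X$ in $\cS$ by Step 1. By Proposition \ref{P1}, the irregular terms along $X_j$ converge in $\LL$; in particular $\sd_j\to\sd$. The stability estimates then give $(Y_j,Z_j,K_j,A_j)\to(Y,Z,K,A)$ in $\cS\times\LL\times\LL_\nu\times\cS$. Let $(p_j,q_j,r_j)$ solve \eqref{p} along these processes, with $\eps=\eps_j$, and put
\[
\Lambda_j(\Psi)=E\int_0^T\Big(p_j\cdot\Psi^1+q_j\cdot\Psi^2+\int_\sE r_j\cdot\Psi^3\dd\nu_\alpha\Big)\dd t,\qquad\Psi\in\cH.
\]
Let $(\xi,R)=\cG_{\eps_j,u_j,X_j}\Psi$. It\^o's formula for $p_j\cdot\xi$ and for $A_jR^g$ gives
\begin{align}
\Lambda_j(\Psi)&=E\Big[p_j(T)\cdot\xi(T)+\int_0^T(\partial_xf^{\eps_j}+A_j\partial_xg^{\eps_j})\,\xi\dd t\Big]\label{dual1}\\
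&=E\Big[p_j(T)\cdot\xi(T)+R^f(T)+A_j(T)R^g(T)\notag\\
&\qquad\qquad+\int_0^T\big\{(\partial_xf_1+A_j\partial_xg_1)\,\xi-\partial_yH\,R^g\big\}\dd t\Big].\label{dual2}
\end{align}
The local martingales that occur are true martingales, being integrals of processes in $\cS$ against square-integrable martingales.

The factors multiplying $\xi$ and $R$ in \eqref{dual2} converge in $L^2$. Define $\Lambda(\Psi)$ by \eqref{dual2}, using the limiting factors and $(\xi,R)=\cG_{0,u,X}\Psi$. A sequence that is bounded in $L^2$ and tends to zero in probability tends to zero weakly in $L^2$. Proposition \ref{P2} therefore gives $\Lambda_j(\Psi_j)-\Lambda(\Psi_j)\to0$ for every bounded sequence $(\Psi_j)$. In other words, $\Lambda_j\to\Lambda$ in the norm of $\cH^*$.

Next we claim that
\begin{equation}\label{norm}
\|p_j-p_l\|_\cS+\|q_j-q_l\|+\|r_j-r_l\|\le4\|\Lambda_j-\Lambda_l\|_{\cH^*}+\|p_j(T)-p_l(T)\|_{L^2}.
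\end{equation}
The bounds for $q$ and $r$ are immediate. The $L^2$ norm of $\sup_{t<T}|p_j-p_l|$ is the supremum of $E\int_0^T(p_j-p_l)\cdot\zeta\dd t$ over bounded measurable processes $\zeta$ with $\|\int_0^T|\zeta|\dd t\|_{L^2}\le1$. Replacing $\zeta$ by its predictable projection leaves the expectation unchanged. By duality and Doob's inequality, it at most doubles the last norm. This proves \eqref{norm}.

Thus $(p_j,q_j,r_j)$ converges. Its limit is determined by $\Lambda$ and the terminal value, so it is the same for all sequences, for all $\rho$, and in both situations. Situation (I) gives (ii).

\emph{Step 3: the derivative of $J$.} Let $J^\eps$ and $\partial_uH^\eps[u]$ refer to the problem with $F^\eps$ in place of $F$. Let $x_1,y_1$ be the derivatives in $\ell$ of its forward and backward states under $u_\ell$. As in \cite{MP,OS}, It\^o's formula for $Ay_1$ eliminates the backward variations:
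\[
\frac{\mathrm d}{\mathrm d\ell}J^\eps(u_\ell)=E\Big[p^\eps(T)\cdot x_1(T)+\int_0^T\big\{(\partial_xf^\eps+A\partial_xg^\eps)x_1+(\partial_uf^\eps+A\partial_ug^\eps)(u'-u)\big\}\dd t\Big].
\]
By \eqref{dual1} and \eqref{Psi}, this equals $E\int_0^T\partial_uH^\eps[u_\ell]\cdot(u'-u)\dd t$. So \eqref{grad} holds for $J^\eps$.

Situation (II) and Proposition \ref{P1} give $J^\eps(u)\to J(u)$ and
\begin{equation}\label{cc}
\partial_uH^{\eps_j}[u_j]\to\partial_uH[u]\ \text{ in }\LL\quad\text{whenever }0<\eps_j\to0,\ u_j\to u.
\end{equation}
Given $u_j\to u$, use \eqref{cc} for each fixed $u_j$ to choose $\eps_j\to0$ with $\|\partial_uH^{\eps_j}[u_j]-\partial_uH[u_j]\|\to0$. A second use of \eqref{cc} shows that $\partial_uH[\cdot]$ is continuous. It then follows from \eqref{cc} that $\partial_uH^\eps\to\partial_uH$ uniformly on the compact set $\{u_\ell:0\le\ell\le1\}$. This proves (iii).

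\emph{Step 4: the equivalence.} Put $\pi(t)=E[\partial_uH[u](t)\,|\,\cE_t]$. By (iii), the derivative in (1) is $E\int_0^T\pi\cdot(u'-u)\dd t$, so (2) implies (1). Conversely, fix $v\in U$ and take $u'=v$ on $\{\pi\cdot(v-u)>0\}$ and $u'=u$ elsewhere. By (1) this set is null. Letting $v$ run through a countable dense subset of $U$ gives (2). The remaining assertions follow at once.
\end{proof}

\subsection{Sharpness of the delay condition}

\begin{thm}\label{sharp}
Let $\theta\in[0,1)$, let $\delta$ be a delay function, and let $\cE_t=\cF_{t-\delta(t)}$. The conclusions of Theorem \ref{main} hold for all problems satisfying Assumptions \ref{A1} and \ref{A2} with exponent $\theta$ if and only if \eqref{delay} holds. If the integral diverges on $(t_0,T)$ for some $t_0>0$, there are such a problem and controls $u,u'\in\cA$ with
\[
\limsup_{\ell\downarrow0}\frac{J(u+\ell(u'-u))-J(u)}{\ell}=+\infty .
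\]
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{main}. Suppose that the integral diverges on $(t_0,T)$, where $t_0\ge0$. Choose a finite Borel function $k$ with
\[
T^{-1/2}\le k\le\delta^{-1/2},\qquad\int_{t_0}^Tk^{1-\theta}\dd t=\infty .
\]
One may take $k=\delta^{-1/2}$ on $\{\delta>0\}$, and make $k^{1-\theta}$ nonintegrable on $\{\delta=0\}\cap(t_0,T)$ if this set has positive measure. Write $B$ for one component of the Brownian motion. Take $U=[-1,1]^2$, $\Sigma=\R$, $x_0=0$,
\[
\mathrm dX=u^1\dd t+\mathrm dB,\qquad f_0(t,x,u)=u^2\,k(t)^{-\theta}\sin(k(t)x),
\]
and let all other coefficients vanish. Here $u=(u^1,u^2)$. Assumptions \ref{A1} and \ref{A2} hold. The control $u(t)=\big(0,\cos(k(t)B(\tau(t-)))\big)$ is admissible, and for a.e.\ $t$,
\[
c(t):=E\big[u^2(t)e^{\mathrm ik(t)B(t)}\big]=e^{-k(t)^2\delta(t)/2}\,E\cos^2\big(k(t)B(\tau(t))\big)\in\big[\tfrac12e^{-1/2},1\big].
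\]
Let $\rho$ be the convolution square of an even density, so that its Fourier transform $\widehat\rho$ is nonnegative. By Fatou's lemma,
\[
p^\eps(0)=E\int_0^T\partial_xf_0^\eps(t,B(t),u(t))\dd t=\int_0^Tc\,k^{1-\theta}\,\widehat\rho(\eps k)\dd t\longrightarrow\infty .
\]
Hence (ii) fails.

Now let $t_0>0$ and $u'=u+(1,0)$. Then $J(u_\ell)=j(\ell):=\int_0^Tc\,k^{-\theta}\sin(\ell tk)\dd t$. The function $j$ is bounded on $[0,\infty)$ and $j(0)=0$. If the upper limit were not $+\infty$, we would have $j(\ell)\le C\ell$ for all $\ell>0$. For every $s>0$ this gives
\[
C\ge s^2\int_0^\infty e^{-s\ell}j(\ell)\dd\ell=\int_0^Tc\,t\,k^{1-\theta}\frac{s^2}{s^2+t^2k^2}\dd t .
\]
The right-hand side increases to $+\infty$ as $s\to\infty$, a contradiction.
\end{proof}

\begin{rem}
Theorem \ref{sharp} concerns the equivalent maximum principle, which is a statement about every admissible control. It does not exclude other necessary conditions that are valid only at optimal controls.
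\end{rem}

\section{A corrector approach}\label{sec4}

We now prove Propositions \ref{P1} and \ref{P2}. If $\Sigma=\emptyset$, all cutoffs and correctors below are zero. We use a small number $\lambda_0\in(0,1]$, which will be decreased finitely many times. Constants $C$ depend only on $T$, the dimensions and the quantities in Assumptions \ref{A1} and \ref{A2}. They do not depend on $\lambda_0,\eps,\rho,u,X$ or on the interval $I$ below.

\subsection{Intervals on which the control is known}

\begin{lem}\label{L1}
There is a countable family $\mathcal I$ of disjoint open intervals, covering almost all of $(0,T)$, such that
\[
\lambda_I:=|I|^{1/2}\le\lambda_0,\qquad\sum_{I\in\mathcal I}\lambda_I^{1+\theta}<\infty .
\]
In case \textup{(a)} of Assumption \ref{A3}, it can be chosen so that the restriction of each $u\in\cA$ to each $I=(s_0,s_1)\in\mathcal I$ is $\mathcal B(I)\otimes\cF_{s_0}$-measurable.
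\end{lem}

\begin{proof}
In case (b) take a finite partition. In case (a), call a dyadic subinterval $(s_0,s_1)$ of $(0,T)$ good if $\tau\le s_0$ on it. Such an interval has the required measurability property. Almost every $t$ is a nondyadic continuity point of $\tau$ with $\delta(t)>0$, and so lies in a maximal good interval.

Let $n_j$ be the number of maximal good intervals of length $d_j=2^{-j}T$, $j\ge1$. The parent $(s,s+2d_j)$ of such an interval is not good, so $\tau>s$ to its right. Unless $s+2d_j=T$, it follows that $\delta<4d_j$ on $(s+2d_j,s+4d_j)$. Distinct parents give disjoint intervals, whence $n_j\le2+d_j^{-1}|\{\delta<4d_j\}|$. Since $\theta<1$,
\[
\sum_jn_jd_j^{(1+\theta)/2}\le C+\int_0^T\sum_{j:\,4d_j>\delta(t)}d_j^{-(1-\theta)/2}\dd t\le C+C\int_0^T\delta^{-(1-\theta)/2}\dd t .
\]
Finally, subdivide the finitely many intervals longer than $\lambda_0^2$.
\end{proof}

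\subsection{The corrector equation}
Fix $I=(s_0,s_1)\in\mathcal I$, write $\lambda=\lambda_I$, and put $\sE_I=\{e\in\sE_0:\kappa(e)\le\lambda\}$. Then
\begin{equation}\label{large}
\nu_i(\sE\setminus\sE_I)\le C\lambda^{-2},\qquad\int_{\sE\setminus\sE_I}\kappa\dd\nu_i\le C\lambda^{-1}.
\end{equation}
For $l=1,2,3$ take smooth functions $0\le\chi_l\le1$ with bounded derivatives, equal to $1$ on $\Sigma_{2l-1}$ and to $0$ outside $\Sigma_{2l}$. Fix a Borel path $u:I\to U$ and insert it in the coefficients. Put
\[
\bar a=\chi_3\sigma\sigma^\top+(1-\chi_3)\mathrm{Id},\qquad\bar\gamma=\chi_3\gamma .
\]
The matrix $\bar a$ is bounded, uniformly elliptic and Lipschitz in $x$. Also $|\bar\gamma|\le\kappa$ and $|\nabla\bar\gamma|\le C\kappa$, where $\nabla=\partial_x$. For $\phi=\phi(t,x,i)$ let $\Delta_e\phi=\phi(t,x+\gamma,i\oplus e)-\phi(t,x,i)$, and define $\bar\Delta_e$ in the same way with $\bar\gamma$. Set
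\begin{align*}
\cL\phi&=\partial_t\phi+\tfrac12\bar a:\nabla^2\phi+\int_{\sE_I}(\bar\Delta_e\phi-\nabla\phi\,\bar\gamma)\,\nu_i(\mathrm de),\\
Q\phi&=|\nabla\phi|+\Big(\int_{\sE_I}|\bar\Delta_e\phi|^2\,\nu_i(\mathrm de)\Big)^{1/2}.
\end{align*}
The operator $\cL$ acts entrywise on vectors and matrices, and $\nabla\phi\,v$ is the derivative in the direction $v$.

Let $m_0=n+3$ and $m\in\{m_0,2m_0\}$. For $y\in\R^n$ define
\begin{gather*}
\|G\|_{m,y}^m=\lambda^{-n-2}\sum_i\int_I\int_{\R^n}|G(t,x,i)|^m\,e^{-\sqrt{1+|x-y|^2/\lambda^2}}\dd x\dd t,\\
[w]_{m,y}=\lambda^{-2}\|w\|_{m,y}+\lambda^{-1}\|\nabla w\|_{m,y}+\|\nabla^2w\|_{m,y}+\|\partial_tw\|_{m,y}.
\end{gather*}
Different $y$ give equivalent norms. We write $\|G\|_m$ and $[w]_m$ for the suprema over $y$; note that $\|G\|_m\le C\|G\|_\infty$. As $m>n+2$, scaling and the parabolic Sobolev embedding show that $w$ and $\nabla w$ are continuous on $\bar I\times\R^n$ when $[w]_{m,y}<\infty$, and that
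\begin{equation}\label{emb}
\lambda^{-2}|w(t,y,i)|+\lambda^{-1}|\nabla w(t,y,i)|\le C[w]_{m,y}.
\end{equation}
A change of variables gives
\begin{equation}\label{comp}
\|G(t,x+c(t,x,i),i)\|_{m,y}\le C\|G\|_{m,y}\qquad\text{if }|c|\le\lambda,\ |\nabla c|\le\tfrac12 .
\end{equation}
For small $\lambda_0$ this applies to $c=s\bar\gamma(\cdot,e)$, $0\le s\le1$, $e\in\sE_I$. With Minkowski's inequality it yields, for $\sE'\subset\sE_I$,
\begin{equation}\label{Q}
\Big\|\int_{\sE'}|\bar\Delta_e\phi|^2\,\nu_i(\mathrm de)\Big\|_{m_0}\le C\|\nabla\phi\|_{2m_0}^2\max_i\int_{\sE'}\kappa^2\dd\nu_i .
\end{equation}

We use the following result of Krylov \cite[Theorem 2.1]{Kr07}. Consider an operator $\partial_t+a:\nabla^2+c_1\cdot\nabla+c_0$ on $(0,1)\times\R^n$ with bounded measurable coefficients, where $a$ is symmetric, uniformly elliptic and uniformly continuous in $x$, uniformly in $t$. For $1<m<\infty$ it is an isomorphism from $\{w\in W^{1,2}_m:w(1,\cdot)=0\}$ onto $L^m$. The norm of its inverse is bounded in terms of $n$, $m$, the bounds, the ellipticity constant and the modulus of continuity.

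\begin{lem}\label{L2}
Let $\lambda_0$ be small and $0\le\eps\le\eps_0$. Consider
\begin{equation}\label{pde}
\cL w+\nabla w\,b_0^\eps+G=0,\qquad w(s_1,\cdot)=0.
\end{equation}
\begin{enumerate}
\item[(a)] If $\|G\|_{m,y}<\infty$, there is a unique solution with $[w]_{m,y}<\infty$, and $[w]_{m,y}\le C\|G\|_{m,y}$.
\item[(b)] If $\eps>0$ and $G,\nabla G$ are bounded, then $[\nabla w]_{2m_0}$ is finite, with a bound independent of the path $u$.
\item[(c)] If $G=F^\eps$, then $\lambda^{-1}\|\nabla w\|_\infty+\|\nabla^2w\|_{2m_0}\le C\lambda^\theta$.
\item[(d)] If $\eps_j\to\eps$, $u_j\to u$ a.e.\ on $I$, $G$ is bounded and $\|G_j-G\|_{m,y}\to0$, then the corresponding solutions satisfy $[w_j-w]_{m,y}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Rescale by $(t,x)\mapsto(s_0+\lambda^2t,y+\lambda x)$ and conjugate by $\exp(-\sqrt{1+|x|^2}/m)$. This only adds bounded lower-order coefficients to $\partial_t+\frac12\bar a:\nabla^2$, so Krylov's theorem proves (a) for that operator. By Taylor's formula and \eqref{comp}, the drift and integral terms have $\|\cdot\|_{m,y}$-norm at most
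\[
C\Big(\lambda+\max_i\int_{\{\kappa\le\lambda\}}\kappa^2\dd\nu_i\Big)[w]_{m,y}.
\]
The factor in brackets tends to zero with $\lambda$, and a Neumann series finishes the proof.

(b) Let a hat denote translation by $\eta$ in a coordinate direction. Then $(\hat w-w)/\eta$ solves \eqref{pde} with source
\[
\eta^{-1}\big\{(\hat\cL-\cL)\hat w+\nabla\hat w\,(\hat b_0^\eps-b_0^\eps)+\hat G-G\big\}.
\]
Let $\gamma_s$ interpolate linearly between $\gamma_0=\bar\gamma$ and its translate $\gamma_1$. The integrand in the nonlocal part of $(\hat\cL-\cL)\hat w$ is
\[
\int_0^1\!\!\int_0^1\nabla^2\hat w(t,x+s'\gamma_s,i)[\gamma_s,\gamma_1-\gamma_0]\dd s\dd s',
\]
and $|\gamma_s||\gamma_1-\gamma_0|\le C|\eta|\kappa^2$. By (a), \eqref{comp} and the Lipschitz continuity of $\bar a,b_0^\eps,G$, the source is bounded in $\|\cdot\|_{2m_0}$, uniformly in $\eta$ and $u$. Apply (a) and let $\eta\to0$.

(c) Mollify $F^\eps$ in $x$ at scale $\lambda$ with a fixed kernel. The result $\widetilde F$ satisfies $|F^\eps-\widetilde F|+\lambda|\nabla\widetilde F|+\lambda^2|\nabla^2\widetilde F|\le C\lambda^\theta$. Hence $w_0(t)=\int_t^{s_1}\widetilde F(s)\dd s$ satisfies $\lambda^{-1}|\nabla w_0|+|\nabla^2w_0|\le C\lambda^\theta$. The function $w-w_0$ solves \eqref{pde} with source $F^\eps+\cL w_0+\nabla w_0\,b_0^\eps$, which is bounded by $C\lambda^\theta$. Use (a) and \eqref{emb}.

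(d) The difference $w_j-w$ solves the $j$th equation with source
\[
(\cL_j-\cL)w+\nabla w\,\big(b_0^{\eps_j}(u_j)-b_0^\eps(u)\big)+G_j-G.
\]
Its local terms tend to zero in $\|\cdot\|_{m,y}$ by dominated convergence. So does the integrand of its nonlocal term for each $e$, because $w$ is Lipschitz in $x$. The norm of that integrand is at most $C\kappa(e)^2[w]_{m,y}$, so the integral tends to zero as well. Apply (a).
\end{proof}

From now on $u\in\cA$. A \emph{field} is a random function of $(t,x,i)\in I\times\R^n\times\mathbb S$ that is jointly measurable when $\Omega$ carries $\cF_{s_0}$. The solutions of \eqref{pde} used below are fields. In case (a) of Assumption \ref{A3} this follows from Lemma \ref{L1} and Lemma \ref{L2}(d). In case (b) they are deterministic.

\subsection{Occupation estimates}
Let $X$ be a trajectory for $u$ and let $l\in\{1,2\}$. For $e\in\sE_I$ we have $|\gamma|\le\lambda(1+\dist(x,\Sigma))$. If $\lambda_0(1+5\eps_0)<\eps_0$, neither $\gamma$ nor $\bar\gamma$ can therefore carry a point outside $\Sigma_{2l+1}$ into $\Sigma_{2l}$. Since $\gamma=\bar\gamma$ on $\Sigma_5$, we get $\Delta_e(\chi_l\phi)=\bar\Delta_e(\chi_l\phi)$ everywhere, and both sides vanish outside $\Sigma_{2l+1}$.

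For a smooth field $\phi$, bounded together with its derivatives, It\^o's formula now reads
\begin{equation}\label{ito}
\mathrm d(\chi_l\phi)(t,X,\alpha)=(\chi_l\cL\phi+\cR_l\phi)\dd t+\nabla(\chi_l\phi)\sigma\dd B+\int_\sE\Delta_e(\chi_l\phi)\,\tm
\end{equation}
on $\bar I$, where
\begin{align*}
\cR_l\phi={}&\nabla(\chi_l\phi)(b_1+\sd)+\nabla\phi\,(\bar a\nabla\chi_l)+\phi\,\cL\chi_l+\int_{\sE_I}\bar\Delta_e\chi_l\,\bar\Delta_e\phi\,\nu_\alpha(\mathrm de)\\
&+\int_{\sE\setminus\sE_I}\big(\Delta_e(\chi_l\phi)-\nabla(\chi_l\phi)\gamma\big)\,\nu_\alpha(\mathrm de).
\end{align*}
By \eqref{large} and Assumption \ref{A2},
\begin{equation}\label{rem}
\lambda|\cR_l\phi|+|\nabla(\chi_l\phi)\sigma|+|\Delta_\cdot(\chi_l\phi)|_t\le C\lambda^{-1}\|\phi\|_\infty+C(1_{\Sigma_{2l+1}}Q\phi)(t,X,\alpha).
\end{equation}

\begin{lem}\label{L3}
\textup{(a)} For every trajectory $X$, every field $G\ge0$ and every $t\in\bar I$,
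\[
E\Big[\int_t^{s_1}(\chi_2G)(s,X,\alpha)\dd s\,\Big|\,\cF_t\Big]\le C\lambda^2\|G\|_{m_0}.
\]
\textup{(b)} Let $X_j$ be trajectories, bounded in $\cS$. Let $G_j,G$ be fields vanishing outside $\Sigma_2$, with $G_j\to G$ in $L^{2m_0}_{\rm loc}(\bar I\times\R^n\times\mathbb S)$ a.s. Then $\int_I|G_j-G|^2(t,X_j,\alpha)\dd t\to0$ in probability. If $X_j$ converges in $\cS$ to a trajectory $X$, then also $\int_I|G_j(t,X_j,\alpha)-G(t,X,\alpha)|^2\dd t\to0$ in probability.
\end{lem}

\begin{proof}
(a) First let $G$ be deterministic, smooth and compactly supported, and solve \eqref{pde} with $\eps=\eps_0$. By Lemma \ref{L2}(a),(b) and \eqref{emb}, the functions $w,\nabla w,\nabla^2w$ are bounded and continuous. By the equation, $\partial_tw$ is bounded, and is continuous in $x$ for a.e.\ $t$. So \eqref{ito} applies to $w$, and the conditional expectation equals
\[
(\chi_2w)(t,X,\alpha)+E\Big[\int_t^{s_1}(\cR_2w-\chi_2\nabla w\,b_0^{\eps_0})\dd s\,\Big|\,\cF_t\Big].
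\]
By \eqref{rem} and $Qw\le C\|\nabla w\|_\infty$, this is at most $C(\|w\|_\infty+\lambda\|\nabla w\|_\infty)\le C\lambda^2\|G\|_{m_0}$.

The conditional expectation in (a) is the integral of $G$ against a finite $\cF_t$-measurable random measure. Outside one null set, this measure satisfies the bound for a countable dense family of test functions. By approximation and monotone convergence it then satisfies the bound for all nonnegative Borel functions. We may therefore insert a field.

(b) Since $P(\sup_t|X_j|>c)\to0$ as $c\to\infty$, uniformly in $j$, we may multiply $G_j-G$ by the indicator of a ball. By (a), the conditional expectation of the first integral given $\cF_{s_0}$ then tends to zero a.s. This proves the first claim. For the second, mollify $G$ to obtain continuous fields $G'$ vanishing outside $\Sigma_3$. The same argument makes $\int_I|G-G'|^2\dd t$ small in probability along $X$ and, uniformly in $j$, along $X_j$. For $G'$ the convergence is clear.
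\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Arguing along subsequences, we may assume that $u_j\to u$ a.e. On each $I$, the fields $G^{\eps_j}(t,x,i,u_j(t))$ are uniformly bounded and vanish outside $\Sigma_1$. They converge a.s.\ in $L^{2m_0}_{\rm loc}$ to $G(t,x,i,u(t))$, because $G$ is continuous in $u$ and mollification converges strongly in $L^{2m_0}_{\rm loc}$. Apply Lemma \ref{L3}(b) on each $I$, and then bounded convergence.
\end{proof}

\subsection{The linearized equation}
Fix $0\le\eps\le\eps_0$, $u\in\cA$ and a trajectory $X$. Let $w$ solve \eqref{pde} with $G=F^\eps$, and let $\phi=\nabla w$, an $(n+2)\times n$ matrix. Let $\cR'\phi$ be the matrix whose $k$th column is
\[
\tfrac12\partial_{x_k}\bar a:\nabla^2w+(\partial_{x_k}\phi)\,b_0^\eps+\int_{\sE_I}(\bar\Delta_e\phi)\,\partial_{x_k}\bar\gamma\,\nu_i(\mathrm de).
\]
Then $|\cR'\phi|\le CQ\phi$. Put $W(t)=(\chi_1\phi)(t,X(t),\alpha(t))$ for $t\in\bar I$. Let $M$ be the process whose integrands vanish outside $I$ and are given on $I$ by
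\[
M^1=\cR_1\phi-\chi_1\cR'\phi,\qquad M^2=\nabla(\chi_1\phi)\sigma,\qquad M^3=\Delta_e(\chi_1\phi).
\]
These expressions contain no derivative of $F^\eps$. By Lemma \ref{L3}(a) they do not depend on the version of $\nabla^2w$, so they also make sense for $\eps=0$. Put $\Gamma=\lambda|M^1|+|M^2|+|M^3|_t$.

\begin{lem}\label{L4}
\textup{(a)} We have $|W|+|M^3|\le C\lambda^{1+\theta}$ and, for all $\xi\in\cS$,
\begin{equation}\label{bmo}
E\int_I\Gamma^2|\xi|^2\dd t\le C\lambda^{2+2\theta}\|\xi\|_\cS^2 .
\end{equation}
\textup{(b)} If $\eps>0$, then $\mathrm dW=-(\partial_xF^\eps+W\partial_xb_0^\eps)\dd t+\mathrm dM$ on $\bar I$.

\noindent\textup{(c)} If $(\eps_j,u_j,X_j)\to(0,u,X)$ as in Proposition \ref{P2}, then $\sup_{\bar I}|W_j-W|+|M_j-M|_*\to0$ in probability.
\end{lem}

\begin{proof}
(a) The first bound follows from Lemma \ref{L2}(c). By \eqref{rem}, Lemma \ref{L3}(a) and \eqref{Q},
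\[
E\Big[\int_t^{s_1}\Gamma^2\dd s\,\Big|\,\cF_t\Big]\le C\|\phi\|_\infty^2+C\lambda^2\|\nabla\phi\|_{2m_0}^2\le C\lambda^{2+2\theta}.
\]
This extends to stopping times with values in $\bar I$ by approximation from above. Let $S_c=\inf\{t\ge s_0:|\xi(t)|^2>c\}$. Then
\[
E\int_I\Gamma^2|\xi|^2\dd t\le\int_0^\infty E\Big[1_{\{S_c<s_1\}}\int_{S_c}^{s_1}\Gamma^2\dd t\Big]\dd c\le C\lambda^{2+2\theta}\int_0^\infty P(S_c<s_1)\dd c,
\]
which gives \eqref{bmo}.

(b) Lemma \ref{L2}(b) allows us to differentiate \eqref{pde} in $x$. We obtain
\[
\cL\phi=-\nabla F^\eps-\phi\,\nabla b_0^\eps-\cR'\phi\quad\text{a.e.}
\]
Extend $\phi$ in time by reflection and mollify it in $(t,x)$. The approximations and their gradients converge boundedly and locally uniformly, and their images under $\cL$ converge in $L^{2m_0}_{\rm loc}$. By Lemma \ref{L3}(b), formula \eqref{ito} with $l=1$ passes to the limit. Since $\chi_1\nabla F^\eps=\nabla F^\eps$, the claim follows.

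(c) We may assume that $u_j\to u$ and $\sd_j\to\sd$ a.e., and that $X_j\to X$ uniformly a.s. By Lemma \ref{L2}(d) and \eqref{emb}, almost surely $\phi_j\to\phi$ boundedly and locally uniformly, and $\nabla\phi_j\to\nabla\phi$ in $L^{2m_0}_{\rm loc}$. This proves the claim for $W$.

For $M$, fix $\eta>0$ and first discard the marks in $\sE'=\sE_I\cap\{\kappa\le\eta\}$. The remaining marks have finite measure. Each remaining term is of one of two kinds. Terms without $\nabla\phi_j$ are bounded and converge pointwise. The other terms are products of an entry of $\chi_1\nabla\phi_j$ or $\nabla\chi_1\otimes\nabla\phi_j$, evaluated along $X_j$, with a bounded factor that converges in measure. Here we multiply $b_1,\sigma,\gamma$ by $\chi_3$, which changes nothing, and use Proposition \ref{P1} for the factor $b_0^{\eps_j}$. These products converge in $L^2(I)$ in probability by Lemma \ref{L3}(b).

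By \eqref{Q}, Lemma \ref{L2}(c) and Lemma \ref{L3}(a), the discarded part has squared $\cH$-norm at most $C\max_i\int_{\sE'}\kappa^2\dd\nu_i$. This is independent of $j$ and tends to zero with $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
\emph{Step 1: removing the derivative of $F^\eps$.} For $\R^n$-valued $\xi\in\cS$ and $N\in\cH$, and with $t'=(t\vee s_0)\wedge s_1$, put
\[
\cT_I(\xi,N)(t)=W(s_0)\xi(s_0)-W(t')\xi(t')+\int_{s_0}^{t'}\big(\mathrm dM\,\xi+W\dd N+\mathrm d[M,N]\big).
\]
We claim that, for $0\le\eps\le\eps_0$,
\begin{equation}\label{TI}
\|\cT_I(\xi,N)\|_\cS\le C\lambda_I^{1+\theta}\big(\|\xi\|_\cS+\|N\|_\cH\big).
\end{equation}
The terms containing $W$ are covered by the bound on $W$. For $\int\mathrm dM\,\xi$ use Doob's inequality, $(\int_I|M^1||\xi|\dd t)^2\le\int_I\Gamma^2|\xi|^2\dd t$, and \eqref{bmo}. The martingale part of $[M,N]$ is $\iint M^3N^3\,\tm$, which is covered by the bound on $M^3$. The compensator of $[M,N]$ has variation at most $\int_I\Gamma\beta\dd t$, where $\beta=|N^2|+|N^3|_t$. For a random variable $\zeta\ge0$ in $L^2$, \eqref{bmo} and Doob's inequality give
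\[
E\Big[\zeta\int_I\Gamma\beta\dd t\Big]=E\int_IE[\zeta|\cF_t]\,\Gamma\beta\dd t\le C\lambda_I^{1+\theta}\|\zeta\|_{L^2}\|N\|_\cH .
\]
This proves \eqref{TI}. By Lemma \ref{L1}, the series $\cT=\sum_I\cT_I$ converges in operator norm, uniformly in $(\eps,u,X)$.

Let $\cT^b$ denote the first $n$ components of $\cT$, and put $\cK\xi=\cT^b(\xi,\cN\xi)+\cN\xi$. Suppose that $\eps>0$ and that $(\xi,R)$ is given by \eqref{lin}, and let $N=\cN\xi+\Psi$. By Lemma \ref{L4}(b), the terms $W\partial_xb_0^\eps\,\xi$ cancel in the product rule:
\[
\mathrm d(W\xi)=-\partial_xF^\eps\,\xi\dd t+\mathrm dM\,\xi+W\dd N+\mathrm d[M,N]\quad\text{on }\bar I.
\]
Thus $R(t')-R(s_0)=\cT_I(\xi,N)(t)$. Since $R$ is absolutely continuous and the intervals have full measure, summation gives
\begin{equation}\label{fix}
\xi=\cK\xi+\Psi+\cT^b(0,\Psi),\qquad R=\cT(\xi,\cN\xi+\Psi).
\end{equation}

\emph{Step 2: solving \eqref{fix}.} The function $t\mapsto\sum_I\lambda_I^{1+\theta}|I\cap(0,t)|/|I|$ is continuous, and it increases by at most $\lambda_0$ across each $I$. Take the points where it equals a multiple of $\lambda_0$, and move those lying in some $I$ to the right endpoint of $I$. This gives a finite partition $0=t_0<\dots<t_k=T$, with no $t_l$ in any $I$, such that
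\[
t_l-t_{l-1}\le\sum_{I\subset(t_{l-1},t_l)}\lambda_I^{1+\theta}\le2\lambda_0 .
\]
Write $\|\xi\|_{(l)}=\|\xi(\cdot\wedge t_l)\|_\cS$. On $[0,t_l]$, the process $\cK\xi$ depends only on $\xi(\cdot\wedge t_l)$. If $\xi$ vanishes on $[0,t_{l-1}]$, then \eqref{TI} and Assumption \ref{A1} give $\|\cK\xi\|_{(l)}\le C\lambda_0^{1/2}\|\xi\|_{(l)}$. We now fix $\lambda_0$ so that $C\lambda_0^{1/2}\le\frac14$.

Let $C_1\ge1$ bound the norms of all the operators $\cK$. Splitting off $\xi(\cdot\wedge t_{l-1})$, we obtain for every $\xi\in\cS$
\[
\|\cK\xi\|_{(0)}=0,\qquad\|\cK\xi\|_{(l)}\le\tfrac12\|\xi\|_{(l)}+C_1\|\xi\|_{(l-1)}\quad(1\le l\le k).
\]
Hence $\cK$ has norm at most $\frac34$ for the equivalent norm $\sum_{l=0}^k(4C_1)^{-l}\|\cdot\|_{(l)}$. So \eqref{fix} has the unique solution
\begin{equation}\label{neu}
\xi=\sum_{l\ge0}\cK^l\big(\Psi+\cT^b(0,\Psi)\big),
\end{equation}
and the series converges uniformly in $(\eps,u,X)$ and in $\|\Psi\|_\cH\le1$. This proves the uniform bound. For $\eps=0$ we define $\cG_{0,u,X}\Psi$ by \eqref{fix}. This definition does not involve $\rho$.

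\emph{Step 3: convergence.} For bounded sequences in $\cS$ write $\xi_j\sim\xi_j'$ if $\sup_t|\xi_j-\xi_j'|\to0$ in probability. For bounded sequences in $\cH$ write $N_j\approx N_j'$ if $|N_j-N_j'|_*\to0$ in probability. By Lenglart's inequality, the latter implies that $N_j\sim N_j'$ and that the quadratic variation of $N_j-N_j'$ tends to zero in probability. Operators with index $j$ refer to $(\eps_j,u_j,X_j)$, and those without it to $(0,u,X)$.

Suppose that $\xi_j\sim\xi_j'$ and $N_j\approx N_j'$. Assumption \ref{A1} and dominated convergence give $\cN_j\xi_j\approx\cN\xi_j'$. Each term of $\cT_I$ is bilinear in $(W,M)$ and $(\xi,N)$. We have
\[
\Big|\int\mathrm dM\,\xi\Big|_*\le|M|_*\sup_t|\xi|,\qquad\Big|\int W\dd N\Big|_*\le|N|_*\sup_{\bar I}|W|,
\]
and the Kunita--Watanabe inequality controls $[M,N]$. Lemma \ref{L4}(c) therefore gives $\cT_{I,j}(\xi_j,N_j)\sim\cT_I(\xi_j',N_j')$ for each $I$. The tails of the sum over $I$ are uniformly small by \eqref{TI}, so $\cT_j(\xi_j,N_j)\sim\cT(\xi_j',N_j')$. In particular $\cK_j\xi_j\sim\cK\xi_j'$.

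By induction, corresponding terms of the two series \eqref{neu} with $\Psi=\Psi_j$ are related by $\sim$. Their tails are uniformly small in $\cS$, so the sums are related by $\sim$ too. The second identity in \eqref{fix} gives the same conclusion for $R$.
\end{proof}

\section{Applications}\label{sec5}

\begin{appli}[Information flows]
Theorem \ref{sharp} tells us for which exponents $\theta\in[0,1)$ the conclusions of Theorem \ref{main} hold for all coefficients satisfying Assumptions \ref{A1} and \ref{A2}.
\begin{enumerate}
\item For $\cE_t=\cF_{(t-\delta_0)^+}$ with $\delta_0>0$, every $\theta$ is allowed.
\item Let information be updated at times $0=t_0<t_1<\cdots$ increasing to $T$, so that $\cE_t=\cF_{t_j}$ on $[t_j,t_{j+1})$. The condition is $\sum_j(t_{j+1}-t_j)^{(1+\theta)/2}<\infty$. With finitely many updates, every $\theta$ is allowed.
\item For $\delta(t)=\min\{t,(T-t)^a\}$ with $a>0$, the condition is $a(1-\theta)<2$.
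\item For $\cE_t=\cF_t$, no $\theta<1$ is allowed.
\end{enumerate}
\end{appli}

\begin{appli}[Recursive utility of restricted dividends]
An insurer with information $\cE_t=\cF_{(t-\delta_0)^+}$, $\delta_0>0$, chooses a retention level $\pi(t)\in[\pi_0,1]$, where $0<\pi_0<1$, and a dividend rate $c(t)\in[0,\bar c]$. In regime $i$, dividends are paid only while the reserve lies in a Borel set $D_i$, for example above a solvency threshold. With $\iota(t)=1_{D_{\alpha(t)}}(X(t))$, the reserve satisfies
\[
\mathrm dX=(\pi m_\alpha-c\,\iota)\dd t+\pi\sigma_\alpha\dd B+\pi\int_\sE\gamma_\alpha(e)\,\tm,
\]
where $m_i\in\R$, $\sigma_i>0$ and $|\gamma_i|\le\kappa$. The insurer maximizes $Y(0)$, where $Y(T)=X(T)$ and
\[
g=1_{D_i}(x)\log(1+c)+g_1(t,i,y,z,k),
\]
with $g_1$ as in Assumption \ref{A1}. The control multiplies a discontinuous function in both the drift and the generator, and it enters the diffusion and the jumps. Assumptions \ref{A1}--\ref{A3} hold with $\Sigma=\R$ and $\theta=0$. We have
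\[
\partial_cH=\iota\Big(\frac{A}{1+c}-p\Big),\qquad\partial_\pi H=m_\alpha p+\sigma_\alpha q+\int_\sE\gamma_\alpha r\dd\nu_\alpha .
\]
By Theorem \ref{main}(iv), an optimal pair, if one exists, satisfies
\[
c(t)=\min\Big\{\bar c,\ \Big(\frac{E[\iota(t)A(t)\,|\,\cE_t]}{E[\iota(t)p(t)\,|\,\cE_t]}-1\Big)^+\Big\}\quad\text{a.e.\ on }\{E[\iota(t)p(t)\,|\,\cE_t]>0\}.
\]
Moreover, $\pi(t)=1$ a.e.\ where $E[\partial_\pi H(t)\,|\,\cE_t]$ is positive, and $\pi(t)=\pi_0$ a.e.\ where it is negative.
\end{appli}

\end{document}
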